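# Learning partially-specified equilibrium by randomizing over a cycle

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Lehrer and Solan showed that players who observe only noisy signals can learn, in a decentralized way, to play a partially-specified correlated equilibrium. We give an elementary proof. Each player maps every mixed action in a finite menu to the one that best fits the signals it has produced, and draws uniformly from a cycle of this map. The analysis is one telescoping sum. It needs no approachability, minimax or fixed-point theorem, and one process serves every level of accuracy.

Journal of Economic Literature classification numbers: C72, C73, D81, D83

Keywords: partially-specified correlated equilibrium, conditional regret, imperfect monitoring, calibration.

## 1 Introduction

A player who sees only noisy signals may never identify the behavior of her opponents. In a partially-specified correlated equilibrium (PSCE; Lehrer, 2005) she is recommended a mixed action, which must be optimal against the worst behavior compatible with her information. The main theorem of Lehrer and Solan (2007, Theorem 5) says that a decentralized process leads to approximate equilibria of this kind in every finite game with signals. This paper gives a short proof of that theorem.

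The procedure is easy to describe. A player holds a finite menu of mixed actions. Each is nearly optimal under some conjecture about the signals. For every item she looks at the signals it has produced so far, and draws an arrow to the item whose conjecture fits them best. The menu is finite, so the arrows contain a cycle. She chooses uniformly from that cycle.

Following the arrows only permutes the cycle. Hence, whatever the opponents do, the chosen conjecture and its correction have the same expected squared error. But a conjecture that is wrong on average would in the long run do worse than its correction. So the conjectures in frequent use are nearly right, and the corresponding mixed actions are nearly optimal.

Lehrer and Solan (2007; see also 2016) apply the approachability theorem of Blackwell (1956) to an auxiliary game with random vector payoffs. They then restart the strategy in blocks, whose lengths are tuned to the rate of convergence. The simplest earlier proof we know is that of Perchet (2010). Following Foster and Vohra (1997), he responds to calibrated forecasts of the signals. He obtains calibration from internal no-regret, and internal no-regret from Blackwell's theorem and invariant measures. Later proofs of calibration can be substituted, but each brings its own tool: the minimax theorem (Foster and Hart, 2023; Hart, 2025), a tree of forecasters (Fishelson et al., 2025a), or the discrete Hilbert transform (Fishelson and Mohri, 2026). The passage to noisy signals must then be added. Perchet (2011) and Mannor, Perchet and Stoltz (2011) use more geometry and obtain rates of convergence, which we do not pursue.

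Several of our ingredients come from this literature. Attaching distinct, fully mixed actions to the points of a grid is the device of Lehrer and Solan. Forecasting the whole vector of signal distributions is Perchet's approach, and our estimator of that vector is standard (see Lugosi, Mannor and Stoltz, 2008). The closest argument to ours is the "self-calibeating" proof of Foster and Hart (2023). We take from it the quadratic score and its update formula. The uniform distribution on a cycle is a special case of the stationary distributions of Blum and Mansour (2007), which Fishelson et al. (2025b) combine with rounding to obtain calibration. Zhang et al. (2024) use the related idea of averaging over the iterates of a map.

We make two simplifications. The cycle replaces the minimax step. The score is computed from the true, unobserved signal distributions, so that a single inequality handles the forecasts, the estimation error and the refinement of the grid. Beyond elementary analysis and probability, the only result we quote is Azuma's inequality.

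Section 2 defines the equilibrium, and Section 3 describes the procedure and states the results. The complete proof of the main theorem is in Sections 4.1–4.4. Sections 4.5 and 4.6 treat the other no-regret statements of Lehrer and Solan. Their results are numbered throughout as in the 2007 manuscript.

## 2 Partially-specified equilibrium

### 2.1 Flags and worst-case regret

A decision maker (DM) has a finite set $A$ of actions, and nature has a finite set $\Omega$ of states. The payoff function is $u:A\times\Omega\to[-1,1]$. The signalling function is $s:A\times\Omega\to\Delta(S)$, where $S$ is finite. Both are extended bilinearly to $X\times Y$, where $X=\Delta(A)$ and $Y=\Delta(\Omega)$.

The *flag* of $y\in Y$ lists the signal distributions that it induces:
$$\varphi(y)=\big(s(a,y)(\sigma)\big)_{a\in A,\ \sigma\in S}.$$
The map $\varphi$ is linear, so $F=\varphi(Y)$ is a polytope. We write $\|\cdot\|$ for the Euclidean norm and $D$ for the diameter of $F$. For $x\in X$ and $z\in F$ let
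$$W(x,z)=\min_{y\in Y:\ \varphi(y)=z}u(x,y),\qquad v(z)=\max_{x\in X}W(x,z),\qquad r(x,z)=v(z)-W(x,z).$$
Thus $r(x,z)\in[0,2]$ is the regret for playing $x$ of a DM who knows only the flag $z$ and evaluates actions by the worst case.

### 2.2 The $n$-player game

Player $i\in\{1,\dots,n\}$ has a finite action set $A_i$, a payoff function $u_i$ normalized as above, and a signalling function $s_i$. Taking $A=A_i$ and $\Omega=A_{-i}=\prod_{j\ne i}A_j$ defines her flag map $\varphi_i$ and her regret $r_i$.

Let $Q$ be a finitely supported distribution over profiles $p=(p_1,\dots,p_n)$ of mixed actions. Denote by $Q_{-i}(p_i)\in\Delta(A_{-i})$ the conditional expectation of $\bigotimes_{j\neq i}p_j$ given $p_i$.

**Definition 1** *$Q$ is an* $\varepsilon$-PSCE *if, with $Q$-probability at least $1-\varepsilon$,*
$$r_i\big(p_i,\varphi_i(Q_{-i}(p_i))\big)\le\varepsilon\quad\text{for every player } i.$$

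This is Definition 2 of Lehrer and Solan for the information structure generated by the signals. Player $i$ is told the conditional expectations of the constant $1$ and of the variables $a_{-i}\mapsto s_i(a_i,a_{-i})(\sigma)$, for all $a_i$ and $\sigma$. This list of variables does not depend on her recommendation, so the structure is strategy independent in their sense.

## 3 Conditional regret-free strategies

### 3.1 The sequential decision problem

Let $H_{t-1}$ be the complete history before stage $t$, including what DM has not observed. At stage $t$, DM chooses $x_t\in X$ and nature chooses $y_t\in Y$. Both choices may be random, and they are independent given $H_{t-1}$. Then $(a_t,\omega_t)$ is drawn from $x_t\otimes y_t$, and a signal $\sigma_t$ is drawn from $s(a_t,\omega_t)$. DM observes only $x_t$, $a_t$ and $\sigma_t$. Put $z_t=\varphi(y_t)$.

### 3.2 The cycle rule

A *menu* is a nonempty finite set of mixed actions with full support. Fix in advance a sequence of menus $X_1,X_2,\dots$, and attach to each $x$ in their union a *conjecture* $c(x)\in F$. Let
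$$\delta_t=\max_{z\in F}\min_{x\in X_t}\|z-c(x)\|,\qquad Z_t=X_1\cup\dots\cup X_t .$$
The sequence is *slow* if, for all large $t$,
$$|Z_t|\le\ln t\qquad\text{and}\qquad 1/x(a)\le \ln t\ \text{ for all }x\in Z_t,\ a\in A. \tag{1}$$
For example, a constant sequence is slow.

Let $N_t(x)$ be the number of stages $k\le t$ with $x_k=x$, and let $m_t(x)\in F$ be the average of $z_k$ over these stages. DM does not know $m_t(x)$, but she can compute the estimate $e_t(x)\in\mathbb R^{A\times S}$ given by
$$e_t(x)(a,\sigma)=\frac{\#\{k\le t:\ x_k=x,\ a_k=a,\ \sigma_k=\sigma\}}{N_t(x)\,x(a)} .$$
If $N_t(x)=0$, set $m_t(x)=e_t(x)=c(x)$.

**Definition 2** *The* cycle rule *plays as follows at stage $t$. For each $x\in X_t$, let $f_t(x)$ be an element of $X_t$ whose conjecture is nearest to $e_{t-1}(x)$. Take a cycle of the map $f_t:X_t\to X_t$, and draw $x_t$ uniformly from it.*

A fixed point counts as a cycle. Ties, and the choice among cycles, are settled by any fixed rule.

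We measure the inaccuracy of the conjectures by the score
$$\Phi_t=\sum_{x\in Z_t}N_t(x)\,\|m_t(x)-c(x)\|^2=\sum_{k\le t}\|m_t(x_k)-c(x_k)\|^2 .$$

**Theorem 1** *Suppose that DM follows the cycle rule with a slow sequence of menus. Against every strategy of nature, with probability $1$,*
$$\Phi_t\le 2D\sum_{k\le t}\delta_k+o(t).$$

### 3.3 Vanishing conditional regret

When each menu item is nearly optimal against its conjecture, accurate conjectures imply small regret.

**Theorem 2** *There are conjectures and a slow sequence of menus for which the cycle rule satisfies, against every strategy of nature and with probability $1$,*
$$\frac1t\sum_{k\le t}r\big(x_k,m_t(x_k)\big)\longrightarrow0 .$$

### 3.4 Learning in the $n$-player game

Let the game of Section 2.2 be repeated. Denote by $Q_t$ the empirical distribution of the profiles of mixed actions chosen in the first $t$ stages.

**Theorem 3 (Main theorem)** *Suppose that every player follows the strategy of Theorem 2, using her own independent lotteries. With probability $1$, for every $\varepsilon>0$, the distribution $Q_t$ is an $\varepsilon$-PSCE for all large $t$.*

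The process is decentralized: a player uses only her own payoff function, signalling function and observations. Theorem 3 therefore gives Theorem 5 of Lehrer and Solan, together with the strategy independence asserted in their Remark 1. The process does not depend on $\varepsilon$.

### 3.5 Realized payoffs and general response functions

The following two consequences are not needed for Theorem 3.

For $B\subseteq X$, let $g_t(B)$ and $m_t(B)$ be the averages of $u(a_k,\omega_k)$ and of $z_k$ over the stages $k\le t$ with $x_k\in B$. Given a partition of $X$, let $B_k$ be the atom that contains $x_k$. The first consequence contains Theorem 3 of Lehrer and Solan.

**Corollary 1** *Under the strategy of Theorem 2, against every strategy of nature, the following holds with probability $1$. For every partition of $X$ and every $\varepsilon>0$, all but $o(t)$ of the stages $k\le t$ satisfy $g_t(B_k)\ge v(m_t(B_k))-\varepsilon$.*

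Lehrer and Solan also allow criteria other than the worst case. Let $\mathcal M=\{s(x,y):x\in X,\ y\in Y\}$. A robust and uniformly continuous *response function* assigns to each $\eta\in[0,1]$ and $\mu\in\mathcal M$ a set $R_\eta(\mu)\subseteq X$, and has these properties:

- (R1) For $x$ with full support, $R_\eta(s(x,y))$ depends only on $\eta$ and $\varphi(y)$.
- (R2) For $0<\eta<1$, $R_\eta(\mu)$ contains infinitely many mixed actions with full support.
- (R3) For every $\varepsilon>0$ there is $\delta>0$ such that $R_\eta(\mu)\subseteq R_{\eta+\varepsilon}(\mu')$ whenever $\|\mu-\mu'\|_\infty\le\delta$ and $\eta\le1-\varepsilon$.

Let $\nu_t(x)$ be the empirical distribution of the signals in the stages $k\le t$ with $x_k=x$. Let $\mu_t(x)$ be a point of $\mathcal M$ nearest to it in the sup norm.

**Corollary 2** *Let $R$ satisfy (R1)–(R3).*

*(a) For every $\varepsilon\in(0,1)$, DM has a strategy that uses finitely many mixed actions and satisfies, against every strategy of nature and with probability $1$,*
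$$\#\{k\le t:\ x_k\in R_\varepsilon(\mu_t(x_k))\}\ge(1-\varepsilon)t\quad\text{for all large }t.$$

*(b) One strategy, which uses countably many mixed actions, satisfies this for all $\varepsilon\in(0,1)$.*

Definition 9 of Lehrer and Solan conditions on the atoms of a sufficiently fine partition of $X$. A fine partition separates the finitely many mixed actions in (a), so (a) is their Theorem 1.[^1] Part (b) is the analogue of their Theorem 2 in which one conditions on the mixed action itself, and it needs no polynomial modulus of continuity. Section 4.6 shows that the version with partitions can fail for a general $R$.

[^1]: The display in their Definition 9 asks that the whole atom lie in $R_\varepsilon$, whereas their explanation and their proof concern the mixed action played. We follow the latter reading. The former is unattainable when $R$ is constantly equal to one countable set. It follows from the latter whenever all perturbations of some fixed small size turn $\varepsilon/2$-responses into $\varepsilon$-responses.

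## 4 Proofs

### 4.1 Two standard facts

Azuma's (1967) inequality states that martingale differences $d_1,\dots,d_t$ with $|d_k|\le b$ satisfy $\mathbb P(|\sum_k d_k|>\lambda)\le2\exp(-\lambda^2/2tb^2)$ for every $\lambda>0$.

**Lemma 1** *Let $C$ be a constant. For each large $t$, let $J_t$ be a fixed family of at most $C\ln t$ martingale difference sequences, each bounded in absolute value by $C\ln t$. With probability $1$, for all large $t$, every $d\in J_t$ satisfies $|\sum_{k\le t}d_k|\le t^{2/3}$.*

**Proof.** The probability of failure at $t$ is at most $2C\ln t\cdot\exp(-t^{1/3}/(2C^2\ln^2t))$. This is summable, so the Borel–Cantelli lemma applies. ■

The next fact is an instance of a known property of convex functions on polytopes (Gale, Klee and Rockafellar, 1968). We include the proof.

**Lemma 2** *The functions $W(x,\cdot)$ and $v$ are convex, and $r$ is continuous on $X\times F$.*

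**Proof.** A mixture of minimizers for two flags is feasible for the same mixture of the flags. So $W(x,\cdot)$ is convex, and hence so is $v$.

$W$ is Lipschitz in $x$, uniformly in $z$. For its continuity it therefore suffices to fix $x$ and let $z^j\to z$ in $F$. Limit points of minimizers for $z^j$ are feasible for $z$, so $\liminf W(x,z^j)\ge W(x,z)$.

For the reverse inequality, fix $\theta\in(0,1)$ and put $w^j=z+(z^j-z)/\theta$. Of the finitely many linear inequalities that define $F$, those that are tight at $z$ hold at $w^j$ because they hold at $z^j$. The others hold for large $j$ because $w^j\to z$. Thus $w^j\in F$ for large $j$. Since $z^j=(1-\theta)z+\theta w^j$, convexity gives $W(x,z^j)\le W(x,z)+2\theta$. Hence $W$ is continuous, and by compactness so are $v$ and $r$. ■

### 4.2 The proof of Theorem 1

We apply Lemma 1 to the estimates (step 1) and to the lottery over the cycle (step 2). The rest is a deterministic calculation of the increments of $\Phi_t$ (step 3).

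**Step 1: The estimates are accurate.**

The $(a,\sigma)$ coordinate of $N_t(x)\big(e_t(x)-m_t(x)\big)$ equals
$$\sum_{k\le t}\mathbf 1\{x_k=x\}\left(\frac{\mathbf 1\{a_k=a,\ \sigma_k=\sigma\}}{x(a)}-z_k(a,\sigma)\right).$$
Given $H_{k-1}$, $y_k$ and $x_k=x$, the event $\{a_k=a,\sigma_k=\sigma\}$ has probability $x(a)z_k(a,\sigma)$. The summands are therefore martingale differences, bounded by $1/x(a)$. By (1), Lemma 1 applies to the family indexed by $Z_t\times A\times S$. So with probability $1$ there is a finite $K$, which depends on the play and absorbs the finitely many exceptional stages, such that
$$N_t(x)\,\|e_t(x)-m_t(x)\|\le Kt^{2/3}\qquad\text{for all }t\text{ and }x. \tag{2}$$

**Step 2: Correcting the conjecture gains nothing on average.**

Let
$$\xi_t=\|z_t-c(x_t)\|^2-\|z_t-c(f_t(x_t))\|^2 .$$
Given $H_{t-1}$ and $y_t$, the choice $x_t$ is uniform on a cycle of $f_t$, so $f_t(x_t)$ has the same distribution as $x_t$. Hence the $\xi_t$ are martingale differences, bounded by $D^2$. By Lemma 1, with probability $1$,
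$$\sum_{k\le t}\xi_k=O(t^{2/3}). \tag{3}$$

**Step 3: Summing the increments of the score.**

Fix a play on which (2) and (3) hold, and fix a stage $t$. Abbreviate
$$z=z_t,\quad N=N_t(x_t),\quad m=m_{t-1}(x_t),\quad e=e_{t-1}(x_t),\quad c=c(x_t),\quad c'=c(f_t(x_t)).$$
If $N=1$ then $e=m$, and otherwise $N_{t-1}(x_t)\ge N/2$. In both cases (2) gives $\|e-m\|\le2Kt^{2/3}/N$. Some conjecture on the menu $X_t$ lies within $\delta_t$ of $m$, and $c'$ is at least as close to $e$ as that conjecture is. Therefore
$$\|c'-m\|\le\delta_t+2\|e-m\|\le\delta_t+4Kt^{2/3}/N. \tag{4}$$

At stage $t$ only the term of $x_t$ in the score changes, and $m_t(x_t)=\big((N-1)m+z\big)/N$. Expanding the squares gives
$$N\|m_t(x_t)-c\|^2-(N-1)\|m-c\|^2=\|z-c\|^2-\Big(1-\frac1N\Big)\|z-m\|^2 .$$
The left side is $\Phi_t-\Phi_{t-1}$. Since $z$, $m$ and $c'$ lie in $F$, we obtain from (4)
$$\begin{aligned}\Phi_t-\Phi_{t-1}&=\xi_t+\big(\|z-c'\|^2-\|z-m\|^2\big)+\frac{\|z-m\|^2}{N}\\&\le\xi_t+2D\|c'-m\|+\frac{D^2}N\\&\le\xi_t+2D\delta_t+\frac{8DKt^{2/3}+D^2}{N_t(x_t)} .\end{aligned}$$

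Along the stages in which a given $x$ is chosen, the last denominator takes the values $1,2,3,\dots$. Hence $\sum_{k\le t}1/N_k(x_k)\le|Z_t|(1+\ln t)=O(\ln^2t)$. Summing the increments from $\Phi_0=0$ and using (3),
$$\Phi_t\le2D\sum_{k\le t}\delta_k+O(t^{2/3}\ln^2t).\qquad■$$

### 4.3 The proof of Theorem 2

If $|A|=1$ then $r=0$, so assume that $|A|\ge2$.

For $j=1,2,\dots$ in turn, take a finite $1/j$-dense subset of $F$. For each of its points $z$, choose a mixed action $x$ with full support, not chosen before, such that $r(x,z)<1/j$. Set $c(x)=z$. The choice is possible because $\{x:r(x,z)<1/j\}$ is nonempty and open in $X$. Call the resulting menu $X^j$.

Let $j(t)$ be the largest $j\le t$ such that (1) holds with $X^1\cup\dots\cup X^j$ in place of $Z_t$. If there is no such $j$, let $j(t)=1$. Then $j(t)$ is nondecreasing and tends to infinity. The menus $X_t=X^{j(t)}$ form a slow sequence with $\delta_t\le1/j(t)$. By Theorem 1, $\Phi_t/t\to0$ with probability $1$.

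Fix $\eta>0$. The function $r$ is bounded, and by Lemma 2 it is uniformly continuous. So there is $C_\eta$ such that $r(x,z')\le r(x,z)+\eta+C_\eta\|z'-z\|^2$ for all $x\in X$ and $z,z'\in F$. Taking $x=x_k$, $z=c(x_k)$ and $z'=m_t(x_k)$, we get
$$\frac1t\sum_{k\le t}r\big(x_k,m_t(x_k)\big)\le\frac1t\sum_{k\le t}\frac1{j(k)}+\eta+C_\eta\frac{\Phi_t}t .$$
The right side tends to $\eta$, and $\eta$ is arbitrary. ■

### 4.4 The proof of Theorem 3

Let $x_{i,k}$ be the mixed action of player $i$ at stage $k$. The players' lotteries are independent given the past. Player $i$ therefore faces the problem of Section 3.1, with $y_k=\bigotimes_{j\ne i}x_{j,k}$.

The conditional expectation $(Q_t)_{-i}(p_i)$ is the average of $y_k$ over the stages $k\le t$ with $x_{i,k}=p_i$. By linearity its flag is player $i$'s $m_t(p_i)$. The average in Theorem 2 is thus exactly the $Q_t$-expectation of her regret in Definition 1. Consequently, with probability $1$,
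$$\mathbb E_{Q_t}\Big[\sum_{i=1}^n r_i\big(p_i,\varphi_i((Q_t)_{-i}(p_i))\big)\Big]\longrightarrow0 .$$
The regrets are nonnegative. Once this expectation is at most $\varepsilon^2$, Markov's inequality shows that $Q_t$ is an $\varepsilon$-PSCE. ■

### 4.5 The proofs of the corollaries

**Proof of Corollary 1.** Apply Lemma 1 to the sequences $\mathbf 1\{x_k=x\}\big(u(a_k,\omega_k)-u(x,y_k)\big)$, for $x\in Z_t$. The average of $y_k$ over the stages with $x_k=x$ has flag $m_t(x)$. So with probability $1$, for all large $t$ and every $x$ with $N_t(x)>0$,
$$g_t(\{x\})\ge W(x,m_t(x))-\frac{t^{2/3}}{N_t(x)}=v(m_t(x))-r(x,m_t(x))-\frac{t^{2/3}}{N_t(x)}.$$
Average this over the $x$ in an atom with weights $N_t(x)$, use the convexity of $v$, and sum over the atoms. By Theorem 2,
$$\sum_{k\le t}\big(v(m_t(B_k))-g_t(B_k)\big)^+\le\sum_{k\le t}r(x_k,m_t(x_k))+|Z_t|\,t^{2/3}=o(t).$$
Hence only $o(t)$ of the terms on the left exceed $\varepsilon$. ■

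**Proof of Corollary 2.** Write $x\circ z=\sum_ax(a)z(a,\cdot)$. Then $x\circ\varphi(y)=s(x,y)$ and $x\circ e_t(x)=\nu_t(x)$. Construct the menus $X^j$ as in Section 4.3, replacing the requirement $r(x,z)<1/j$ by $x\in R_{1/(j+1)}(x\circ z)$. This is possible by (R1) and (R2).

Fix $\varepsilon$. By (R3), $R_\eta(\mu)$ increases with $\eta$, and there is $\rho>0$ such that $R_{\varepsilon/2}(\mu)\subseteq R_\varepsilon(\mu')$ whenever $\|\mu-\mu'\|_\infty\le4\rho$. Let $x\in X^j$ with $j\ge2/\varepsilon$ and $N_t(x)>0$, and suppose that
$$\|m_t(x)-c(x)\|\le\rho\qquad\text{and}\qquad\|e_t(x)-m_t(x)\|\le\rho. \tag{5}$$
Then, in the sup norm, $\nu_t(x)$ is within $2\rho$ of the point $x\circ c(x)\in\mathcal M$. So $\mu_t(x)$ is within $4\rho$ of that point, and $x\in R_\varepsilon(\mu_t(x))$.

By Theorem 1 and (2), the number of stages $k\le t$ for which $x_k$ violates (5) is at most
$$\frac{\Phi_t}{\rho^2}+\frac{K|Z_t|t^{2/3}}{\rho}\le\frac{2D}{\rho^2}\sum_{k\le t}\delta_k+o(t).$$
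For (a), use a constant menu $X^j$ with $j\ge2/\varepsilon$ and $2D/(j\rho^2)<\varepsilon$. For (b), use the menus $X^{j(t)}$. The bound is then $o(t)$, and $j(k)\ge2/\varepsilon$ for all but finitely many $k$. ■

### 4.6 Why Corollary 2(b) does not use partitions

Let there be two actions and two states, $0$ and $1$, and let the signal reveal both the action and the state. Identify $X$ and $Y$ with $[0,1]$. Put $h(y)=y(1-y)$ and
$$R_\eta(s(x,y))=\{x'\in X:\ |x'-h(y)|\le\eta\}.$$
This response function satisfies (R1)–(R3) with a linear modulus. Suppose that one strategy is $\varepsilon$-conditional regret-free for every $\varepsilon$, with conditioning on the atoms of every sufficiently fine partition.

Consider a finite partition into intervals of length at most $d$, and let $\bar\omega_t(B)$ be the average state over the stages $k\le t$ with $x_k\in B$. Let $B$ be used infinitely often, and let $x\in B$. By the strong law for martingale differences, the empirical signal distribution on $B$ is within $d+o(1)$ of $s(x,\bar\omega_t(B))$. The probability of state $1$ under its nearest point in $\mathcal M$ is then within $4d+o(1)$ of $\bar\omega_t(B)$. It follows that for every $\varepsilon$, and every such partition with $d<\varepsilon$ small enough, with probability $1$ and for all large $t$,
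$$|x_k-h(\bar\omega_t(B_k))|\le\varepsilon\quad\text{for at least }(1-\varepsilon)t\text{ stages }k\le t. \tag{6}$$

Let nature play the state $j\bmod2$ in the stages $(j-1)!<k\le j!$. Let $T=j!$ tend to infinity through even $j$. All but $o(T)$ of the first $T$ states are $0$, and the next $T$ states are $1$. Write $b_t(\eta)=\#\{k\le t:x_k>\eta\}$.

At time $T$ we have $\bar\omega_T(B_k)\le\varepsilon$ for all but $o(T)$ stages, so (6) gives $b_T(2\varepsilon)\le\varepsilon T+o(T)$. As $\varepsilon$ is arbitrary, $b_T(\eta)=o(T)$ for every $\eta>0$.

The atoms that meet $(2\varepsilon,1]$ lie in $(\varepsilon,1]$. By time $2T$ they have therefore been used only $o(T)$ times in state $0$. Thus $\bar\omega_{2T}(B_k)\ge1-\varepsilon$ for all but $o(T)$ of the stages with $x_k>2\varepsilon$, and (6) gives $b_{2T}(2\varepsilon)\le2\varepsilon T+o(T)$. Again, $b_{2T}(\eta)=o(T)$ for every $\eta>0$.

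Finally, take $\varepsilon=1/10$ and a sufficiently fine partition with an atom $B=[0,\eta]$, where $0<\eta<1/10$. This atom contains $x_k$ for all but $o(T)$ stages $k\le2T$. Hence $h(\bar\omega_{2T}(B))\to h(1/2)=1/4$, which contradicts (6). ■
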